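\documentclass[letterpaper,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{defn}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\Prl}{\mathbb{P}^{\textup{lift}}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\liftK}{\mathcal{K}^{\textup{lift}}}
\newcommand{\Pl}{P^{\textup{lift}}}
\newcommand{\Ck}{\mathcal{C}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\pmin}{\pi_{\min}}
\newcommand{\trel}{t_{\textup{rel}}}
\newcommand{\inn}{\mathrm{in}}
\newcommand{\out}{\mathrm{out}}

\begin{document}
\title{Deceiving Higher-Order Adversaries\\ with Lifted Markov Chains}
\author{Claude}
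\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A patroller that runs a lifting of a Markov Chain (MC) $P$ can reach its targets much faster than $P$ does, while an adversary that counts single transitions sees only $P$. We ask how much of this advantage survives against an adversary that counts sequences of $k$ transitions. A lifting is $k$-stealthy if all such sequences have exactly the same long-run frequencies as under $P$. For every irreducible $n$-node MC with unit travel times and every $k$, we determine the best Kemeny constant of a $k$-stealthy lifting up to a factor $O(\log^4(1/\pmin))$, where $\pmin$ is the smallest stationary probability. The answer is expressed through minimum cuts in the hypergraph of $k$-step walks, and a lifting of size polynomial in $n$, $k$ and $\log(1/\pmin)$ achieves it. We also prove two square-root laws. First, $k$-stealth costs at most a factor $\sqrt k$ relative to the best unrestricted lifting, up to the same logarithmic factor. Second, if $P$ is reversible with relaxation time $\trel$, no $k$-stealthy lifting improves on $P$ by more than a factor $O(1+\sqrt{\trel/k})$. On a corridor the optimum is $\Theta(\min\{n\sqrt k,n^2\})$, so the first law is sharp up to the logarithmic factor and the second up to a constant.
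\end{abstract}

\section{Introduction}
In this paper we study how fast a patroller can be while appearing to follow a given Markov Chain (MC). MCs are a standard model of randomized patrols, and the Kemeny constant measures their mean capture time~\cite{PAB}. John, D\'iaz-Garc\'ia, Marden, and Bullo~\cite{JDMB} recently proposed lifting such a strategy, that is, giving each location several hidden virtual states. They showed that lifting can greatly reduce the capture time. They also showed that it deceives: an adversary who fits an MC to the observed locations recovers the original, slower chain. They left the adversary's response as an open problem.

The natural response is to fit a model of higher order. It is then unclear whether any deception remains, since a lifting gains speed precisely by correlating its successive moves. We answer this question for all irreducible chains and all orders, up to logarithmic factors.

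\subsection{Running Example: Corridor Environment}
Let $P$ be the simple random walk on a path with $n$ nodes. Its Kemeny constant is of order $n^2$. The fastest lifting of $P$ exhibited in~\cite{JDMB} sweeps from end to end and has capture time of order $n$. It uses each edge as often as $P$ does. However, it never turns around at an interior node, so counting pairs of transitions exposes it.

Suppose that the patroller must reproduce the frequency of every sequence of $k$ transitions. We will see that the optimal capture time is then of order $n\sqrt k$ for $k\le n^2$. Thus the advantage disappears slowly, and the adversary needs a model of order about $n^2$ to remove it.

\subsection{Related Work}
Lifting was introduced to accelerate mixing~\cite{DHN,CLP}. Chen, Lov\'asz, and Pak~\cite{CLP} showed that the inverse conductance determines the best lifted mixing time up to a logarithmic factor. Later work reduced the size of their construction~\cite{JSS} and examined its assumptions~\cite{AST}. For the lifted Kemeny constant, reference~\cite{JDMB} gives a conductance lower bound and the upper bound $\K(P)$. Hitting times of second-order walks are studied in~\cite{FTT}. These works prescribe at most the frequencies of single transitions. We are not aware of earlier bounds on optimal capture times when longer sequences are prescribed.

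Requiring the observed law to equal an innocent one is the notion of perfect security in steganography~\cite{Cachin}.  Square-root laws are known for covert communication~\cite{BGT} and covert control~\cite{Covert}. They bound the total gain over a horizon on which the entire observation must look almost innocent. Our constraint is exact, but concerns only windows of fixed length. Closest to our corridor construction is~\cite{BKR}, which shows that walks with $k$-wise independent increments can behave very differently from simple random walk.

Our proofs borrow several ideas. Using a few single-commodity flows in place of many separate routes is familiar from~\cite{KRV,RS}, and our flows come from the theorem of Lov\'asz and Cherkassky~\cite{Lovasz,Cherkassky}. The first square-root law uses a Cheeger-type estimate related to the expansion of graph powers~\cite{KL}. The second uses spectral embedding, as in~\cite{LOG}. We also use De Giorgi's classical level-set iteration.

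\subsection{Contributions}
We define $k$-stealthy liftings and characterize their optimal Kemeny constant up to a logarithmic factor (Theorem~\ref{thm:main}). The main step is a construction that matches the prescribed frequencies exactly. There can be exponentially many of these frequencies, yet the construction has polynomial size. We then bound the cost of stealth to the patroller and, for reversible chains, the extent to which the adversary can be deceived (Theorem~\ref{thm:laws}). Finally, we derive bounds for the Stackelberg game (Corollary~\ref{cor:sg}) and solve the corridor up to constants (Proposition~\ref{prop:corridor}). All travel times are one.

\section{Markov Chains and Liftings}
Let $P$ be an irreducible MC on a set $\V$ of $n\ge2$ nodes. Let $\pi$ be its stationary distribution, $\Pi=\operatorname{diag}(\pi)$, and $Q=\Pi P$. Unless stated otherwise, $\Pr$ and $\E$ refer to a trajectory $X_0,X_1,\dots$ of $P$ with $X_0\sim\pi$. For any trajectory, $T_j$ is the first time $t\ge1$ at which it is at node $j$. The Kemeny constant is $\K(P)=\sum_j\pi_j\E[T_j]$.

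A \emph{lifting} of $P$ is a finite irreducible MC $\Pl$ whose states, called virtual states, are partitioned into sets $S_j$, $j\in\V$, such that the total ergodic flow from $S_i$ to $S_j$ is $Q_{ij}$. Let $Y_t$ be the node occupied at time $t$, and let $\Prl$ be the stationary law. We write $m_x^{S_j}$ for the mean of $T_j$ from the virtual state $x$, and $h_j$ for its mean under $\Prl$. The lifted Kemeny constant and the lifted Stackelberg capture probability of~\cite{JDMB}, with a common attack duration $\tau$, are
\[
\liftK=\sum_j\pi_jh_j,\quad
\mathcal J^{\textup{lift}}=\min_{i,j}\Prl(T_j\le\tau\mid Y_0=i).
\]

Logarithms have base two. The letters $c,C$ denote positive universal constants that may change between occurrences. For a vector $\mu$ and a function $g$ on $\V$, put $\mu(g)=\sum_v\mu_vg(v)$ and $\|g\|^2=\pi(g^2)$. The positive and negative parts of $\mu$ are $\mu^+,\mu^-$. For a nonnegative matrix $H$, put
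\[
\D_H(g)=\sum_{u,v}H_{uv}(g(u)-g(v))^2 .
\]

\subsection{Geometric Walks}
Fix an integer $k\ge1$ and let $\theta=k/(k+1)$. Let $\zeta$ be independent of the trajectory, with $\Pr(\zeta\ge t)=\theta^t$ for $t=0,1,\dots$. Then $\E[\zeta]=k$ and $\Pr(\zeta\ge k)\ge1/e$. We call $(X_0,\dots,X_\zeta)$ a \emph{geometric walk}. Its endpoint has the transition matrix
\[
G=(1-\theta)\sum_{t\ge0}\theta^tP^t,
\]
whose entries are positive. If the walk is at $x$ at a stopping time and has not previously ended, its endpoint has conditional law $G(x,\cdot)$. We abbreviate $\G(g)=\D_{\Pi G}(g)$.

\section{Stealthy Liftings}
A \emph{window} is a sequence of $k$ consecutive transitions, and hence of $k+1$ nodes.

\begin{defn}[Stealth]
A lifting of $P$ is \emph{$k$-stealthy} if $(Y_0,\dots,Y_k)$ under $\Prl$ has the same law as $(X_0,\dots,X_k)$. Let $\K_k^*$ be the infimum of $\liftK$ over all $k$-stealthy liftings of $P$, of any size.
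\end{defn}

Every lifting is $1$-stealthy, and $P$ itself is $k$-stealthy for every $k$. Hence $\K_1^*\le\K_2^*\le\dots\le\K(P)$.

By the ergodic theorem, a lifting is $k$-stealthy exactly when its empirical window frequencies converge almost surely to those of $P$. An adversary who fits a Markov model of any order up to $k$ by counting then recovers $P$ in the limit. The ratio $\K(P)/\K_k^*$ is the supremum of the factors by which this adversary can be made to overestimate the capture time. The definition gives no protection against statistics that depend on longer windows.

\subsection{A Cut Formula}
A walk \emph{crosses} $A\subset\V$ if it visits both $A$ and $A^c$. Define
\begin{align*}
c_k(A)&=\Pr\big((X_0,\dots,X_k)\text{ crosses }A\big),\\
\kappa_k(i,j)&=\min\{c_k(A): i\in A,\ j\notin A\}\quad(i\ne j),
\end{align*}
and $\kappa_k(i,i)=1$. Thus $c_k$ is the cut function of the hypergraph whose edges are the node sets of windows, weighted by probability. Set $\Ck_k=a_k+b_k$, where
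\begin{align*}
a_k&=\sum_j\pi_j\E[\min\{T_j,k\}],\\
b_k&=k\sum_{i,j}\pi_i\pi_j\Big(\frac1{\kappa_k(i,j)}-1\Big).
\end{align*}
The term $a_k$ is the part of the capture time visible within one window. The term $b_k$ accounts for bottlenecks that a window rarely crosses. For $k=1$ we have $c_1(A)=2Q(A,A^c)$, while $\Ck_k\to\K(P)$ as $k\to\infty$. The function $c_k$ is submodular and can be evaluated by matrix powers, so computing $\Ck_k$ does not require listing the windows.

\section{Quantifying the Cost of Stealth}
\subsection{Main Results}
Put $\beta=\log^2n\,\log^2(1/\pmin)\le\log^4(1/\pmin)$.

\begin{theorem}[Optimal Stealthy Kemeny Constant]\label{thm:main}
For every irreducible MC $P$ and every $k\ge1$,
\[
\tfrac15\,\Ck_k\le\K_k^*\le C\beta\,\Ck_k .
\]
The upper bound is achieved by a $k$-stealthy lifting with at most $C(k+n)\log n\log(1/\pmin)$ virtual states per node.
\end{theorem}

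For reversible $P$, let $0=\gamma_1<\gamma_2\le\dots\le\gamma_n$ be the eigenvalues of $I-P$, and let $\trel=1/\gamma_2$.

\begin{theorem}[Square-Root Laws]\label{thm:laws}
Let $P$ be irreducible and $k\ge1$.
\begin{enumerate}
\item[(i)] $\K_k^*\le C\beta\sqrt k\,\K_1^*$.
\item[(ii)] If $P$ is reversible, then $\K(P)\le C\big(1+\sqrt{\trel/k}\big)\K_k^*$.
\end{enumerate}
\end{theorem}

Suppose that ordinary lifting gives a speedup $D=\K(P)/\K_1^*$. By (i), an adversary needs order at least $cD^2/\beta^2$ to limit the deception to a constant factor. By (ii), order $\lceil\trel\rceil$ suffices for every reversible chain.

\begin{corollary}[Stackelberg Game]\label{cor:sg}
Let $\kappa=\min_{i,j}\kappa_k(i,j)$. A $k$-stealthy lifting can have $\mathcal J^{\textup{lift}}\ge1/2$ only if $\tau\ge k/(4\kappa)-k$. If $\tau\ge C\beta k/\kappa$, the lifting in Theorem~\ref{thm:main} reaches any given node within time $\tau$ with probability at least $1/2$, from every virtual state.
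\end{corollary}

Theorem~\ref{thm:main} and Corollary~\ref{cor:sg} are proved in Sections~\ref{sec:lower} and~\ref{sec:upper}. Theorem~\ref{thm:laws} is proved in Section~\ref{sec:laws}.

\subsection{Corridor Environment: Sharpness}
In the running example the logarithmic factor can be removed. The proof is in Appendix~\ref{app:corridor}.

\begin{prop}[Corridor]\label{prop:corridor}
For the simple random walk on the $n$-node path and every $k\ge1$,
\[
c\min\{n\sqrt k,n^2\}\le\K_k^*\le C\min\{n\sqrt k,n^2\}.
\]
\end{prop}

Here $\trel$ and $\K(P)$ are both of order $n^2$. Therefore neither square root in Theorem~\ref{thm:laws} can be replaced by a smaller power.

\subsection{Lower Bound in Theorem~\ref{thm:main}}\label{sec:lower}
A walk of $lk$ steps that crosses $A$ does so in one of $l$ consecutive windows. Hence every $k$-stealthy lifting satisfies
\begin{equation}\label{eq:union}
\Prl\big((Y_0,\dots,Y_{lk})\text{ crosses }A\big)\le l\,c_k(A).
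\end{equation}
We convert such estimates into bounds on means by the triangle argument of~\cite[Lem.~4]{JDMB}.

\begin{lemma}\label{lem:triangle}
Let $b,p>0$. If a random time $T\ge0$ exceeds $lk$ with probability at least $b-lp$ for every integer $l\ge1$, then its mean is at least $\frac{kb}2(\frac bp-1)$.
\end{lemma}
\begin{proof}
The mean is at least $k\sum_{l\ge1}(b-lp)^+$. The trapezoid rule overestimates the integral of a convex function, so $b/2+\sum_{l\ge1}(b-lp)^+\ge b^2/(2p)$.
\end{proof}

\begin{proof}[Proof of Lower Bound in Theorem~\ref{thm:main}]
The variable $\min\{T_j,k\}$ is determined by the first window, so $\liftK\ge a_k$. For $i\neq j$, a walk that visits both nodes crosses every set separating them. Apply Eq.~\eqref{eq:union} and Lemma~\ref{lem:triangle} to $\max\{T_i,T_j\}$ with $b=1$ to get
\[
h_i+h_j\ge\frac k2\Big(\frac1{\kappa_k(i,j)}-1\Big).
\]
Averaging with weights $\pi_i\pi_j$ gives $\liftK\ge b_k/4$. Thus $\Ck_k\le5\liftK$.
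\end{proof}

\section{Constructing Stealthy Liftings}\label{sec:upper}
The patroller will carry a hidden label, called its layer, that biases its motion along a flow. Layers come in pairs with opposite biases. Biased stretches are separated by $k$ ordinary steps, so no window contains steps from two of them, and the biases cancel exactly within each window. The layer can nevertheless persist over many windows, which produces the speedup.

\subsection{Steering Along a Flow}
A \emph{free walk} from $u$ has no steps with probability $1/2$, and otherwise is a geometric walk from $u$. Its endpoint has transition matrix $J=(I+G)/2$. Call a vector $d$ \emph{admissible} if there is a matrix $B$ such that
\begin{equation}\label{eq:adm}
|B_{uv}|\le J_{uv}/2,\qquad B\mathbf 1=0,\qquad\pi^\top B=-d^\top .
\end{equation}
Then $J\pm B$ are stochastic and $|d|\le\pi/2$ entrywise. Put $q_{uv}=\pi_uG_{uv}+\pi_vG_{vu}$.

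\begin{lemma}\label{lem:steer}
If $\varphi$ is an antisymmetric matrix with $|\varphi_{uv}|\le q_{uv}$, then $d=\varphi\mathbf 1/4$ is admissible.
\end{lemma}
\begin{proof}
Set $B_{uv}=G_{uv}\varphi_{uv}/(4q_{uv})$ for $u\ne v$, and choose the diagonal so that rows sum to zero. Then $|B_{uv}|\le G_{uv}/4=J_{uv}/2$ and $|B_{uu}|\le1/4\le J_{uu}/2$. Moreover,
\[
(\pi^\top B)_v=\sum_{u\ne v}(\pi_uB_{uv}-\pi_vB_{vu})=\sum_u\frac{\varphi_{uv}}4=-d_v.\qedhere
\]
\end{proof}

\subsection{The Lifted Chain}\label{sec:chain}
Take admissible vectors $d_1,\dots,d_L$ with matrices $B_1,\dots,B_L$, and a number $\delta\in(0,1/2]$. They will be chosen in Section~\ref{sec:choose}. The layers are $s\in\{-L,\dots,L\}$. Put $d_0=0$, $B_0=0$, $d_{-s}=-d_s$, and $B_{-s}=-B_s$. Give the layers weights $w_0=1/2$ and $w_s=1/(4L)$ for $s\ne0$. Define $\inn_0=\out_0=\pi/2$ and, for $s\ne0$,
\begin{equation}\label{eq:inout}
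\begin{aligned}
\inn_s&=w_s[\delta\pi+(1-\delta)d_s^+],\\
\out_s&=w_s[\delta(\pi-d_s)+(1-\delta)d_s^-].
\end{aligned}
\end{equation}
Since $\inn_s-\out_s=w_sd_s$, we have $\sum_s\inn_s=\sum_s\out_s$. Call this positive vector $M$.

Time is divided into \emph{epochs}. An epoch in layer $s$ has three parts.
\begin{enumerate}
\item \emph{Buffer.} Take $k$ steps of $P$, arriving at a node $u$.
\item \emph{Steered walk.} Follow a walk whose law is that of a free walk from $u$, reweighted by $1+B_s(u,v)/J_{uv}$, where $v$ is its endpoint. This weight lies in $[1/2,3/2]$ and has mean one.
\item \emph{Switch.} A clock \emph{rings} with probability $\delta$, independently of the past. The patroller is \emph{released} if the clock rings or $s=0$. Otherwise it is released with probability $d_s^-(v)/(\pi_v-d_s(v))$. A released patroller selects layer $s'$ with probability $\inn_{s'}(v)/M_v$. An unreleased patroller keeps its layer. This part takes no time.
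\end{enumerate}

\begin{lemma}\label{lem:stealth}
This process is a $k$-stealthy lifting of $P$ with at most $(2L+1)(k+n)$ virtual states per node. At the start of an epoch, the invariant law of the node and layer is $\pi\otimes w$. An epoch has mean length at most $2k$ from every starting state, and its mean remaining length is at most $7k$ from every virtual state.
\end{lemma}
\begin{proof}
Just before each step, record the node, the layer, and either the buffer counter or the initial node $u$ of the steered walk. Geometric lengths are memoryless, so these records form an MC. Keep only the states reachable from epoch starts. From any epoch start, every other one can be reached in one epoch, because $J+B_s$ and all $\inn_s$ are positive. Thus the MC is irreducible.

A free walk has mean length $k/2$, so an epoch has mean length at most $k+3k/4$. The remainder of a steered walk has density at most $3$ relative to the remainder of a free walk, and hence mean length at most $3(k+1)$. This proves the bounds on lengths.

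Start an epoch from $\pi\otimes w$. After the buffer the law is still $\pi\otimes w$. After the steered walk, layer $s$ carries the measure $w_s(\pi-d_s)$, by Eq.~\eqref{eq:adm}. The switch removes $\out_s$ and adds $\inn_s$, which restores $w_s\pi$.

It remains to check stealth. Under this initial law, the layer is independent of the entire buffer. Since $\sum_sw_sB_s=0$, the steered walk is, conditionally on the buffer, a free walk. The next buffer follows $P$ whatever the layer. Therefore the buffer, the steered walk, and the next buffer together form a stationary trajectory of $P$ of independent random length $\ell+k$, where $\ell$ is the length of the epoch. Every window that begins during the epoch lies within this trajectory.

The stationary law of the lifted MC is the normalized occupation measure of one epoch started from $\pi\otimes w$. So the stationary probability of a window $\omega$ is
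\[
\frac1{\E[\ell]}\E\Big[\sum_{t<\ell}\mathbf 1\{(X_t,\dots,X_{t+k})=\omega\}\Big],
\]
with $\ell$ independent of $X$. This equals $\Pr((X_0,\dots,X_k)=\omega)$. In particular, the MC is a lifting of $P$.
\end{proof}

An \emph{excursion} runs from one release to the next and stays in one layer. Let $H_s(u,v)$ be the stationary rate, per epoch, of excursions in layer $s$ from node $u$ to node $v$. The matrix $H_s$ has row sums $\inn_s$ and column sums $\out_s$. For $s\ne0$ we need no other information about it. Put $H=\sum_sH_s$.

An excursion in layer $0$ is a single epoch, so $H_0=\frac14\Pi(P^k+P^kG)$. Comparing each of $g(X_k)$ and $g(X_{k+\zeta})$ with $g(X_0)$ gives
\begin{equation}\label{eq:base}
\G(g)\le8\D_{H_0}(g)\le8\D_H(g).
\end{equation}

\subsection{Choosing the Flows}\label{sec:choose}
The next lemma finds one flow that ties half of a well-connected set of nodes to the rest. Its proof is in Appendix~\ref{app:halve}.

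\begin{lemma}\label{lem:halve}
Let $r\in\T\subseteq\V$ with $|\T|\ge2$. Suppose that $c_k(A)\ge\lambda$ whenever $A$ separates two nodes of $\T$. Then there are a set $S\subseteq\T\setminus\{r\}$ with $|S|\ge(|\T|-1)/2$ and an admissible vector $d$ with the following property. Let $g$ be any function on $\V$, let $f=Gg$, and let $\phi:\mathbb R\to\mathbb R$ be $1$-Lipschitz with $\phi(f(i))=0$ for all $i\in\T\setminus S$. Then $\psi=\phi\circ g$ satisfies
\begin{align}
d^-(\psi^2)&\le\G(g),\label{eq:sink}\\
\lambda\,\phi(f(j))^2&\le C\big[\G(g)+d^+(\psi^2)\big]\quad(j\in S).\label{eq:source}
\end{align}
\end{lemma}

Put $\Gamma=1+b_k/k=\sum_{i,j}\pi_i\pi_j/\kappa_k(i,j)$. By averaging, some node $r$ satisfies
\begin{equation}\label{eq:root}
\sum_j\pi_j/\kappa_k(r,j)\le\Gamma .
\end{equation}
Call the numbers $2^{-i}/\Gamma$, for integers $0\le i\le\lceil\log(1/\pmin)\rceil$, the \emph{scales}. Let $\lambda_j$ be the largest scale not exceeding $\kappa_k(r,j)$. It exists because $\kappa_k(r,j)\ge\pi_j/\Gamma$. We have $\lambda_r=1/\Gamma$ and
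\begin{equation}\label{eq:lambda}
\Gamma\le\frac1{\lambda_j}\le\Gamma+\frac2{\kappa_k(r,j)},\qquad\sum_j\frac{\pi_j}{\lambda_j}\le3\Gamma .
\end{equation}
The probability $p_j$ that a window visits $j$ satisfies
\begin{equation}\label{eq:visit}
p_j\ge\lambda_j/2 .
\end{equation}
Indeed, singleton cuts give $\min\{p_j,p_r\}\ge\kappa_k(r,j)$ for $j\ne r$. This proves Eq.~\eqref{eq:visit} for such $j$. With Eq.~\eqref{eq:root} it also gives $p_r\Gamma\ge1-\pi_r$, and clearly $p_r\Gamma\ge\pi_r$.

For each scale $\lambda$, start with $\T=\{j:\lambda_j\ge\lambda\}$. A set that separates two nodes of $\T$ separates one of them from $r$, so Lemma~\ref{lem:halve} applies. Replace $\T$ by $\T\setminus S$ and repeat until only $r$ remains. This takes at most $R=\lceil\log n\rceil$ rounds. Let $d_1,\dots,d_L$ be the vectors from all rounds and scales, padded with zero vectors so that $L=R(\lceil\log(1/\pmin)\rceil+1)$.

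\begin{lemma}\label{lem:poincare}
Let $\delta=c_0/(\Gamma R^2)$ for a sufficiently small universal constant $c_0>0$. Then, for every function $g$ and node $j$,
\[
\|g\|^2\le\frac{CRL}{\lambda_j}\D_H(g)+4\,(Gg)(j)^2 .
\]
\end{lemma}
The proof is in Appendix~\ref{app:poincare}. We fix this $\delta$, which completes the construction.

\subsection{Upper Bound in Theorem~\ref{thm:main}}
\begin{prop}[Capture Time]\label{prop:capture}
The lifting just constructed satisfies $m_x^{S_j}\le C\beta k/\lambda_j$ for every virtual state $x$ and node $j$.
\end{prop}
\begin{proof}
Fix $j$. Call an epoch a \emph{capture} if it is in layer $0$ and its steered walk, including the initial node, visits $j$. Such an epoch is a whole excursion. For an excursion, let $u$ and $v$ be its first and last nodes. Let $\chi$ indicate that it is a capture, and let $\iota$ indicate that it ends with a ring. Write $\E_u$ for expectation over an excursion from $u$, and put $\langle\cdot\rangle=\sum_uM_u\E_u[\cdot]$. Under $\langle\cdot\rangle$ the pair $(u,v)$ has measure $H$, and both marginals are $M$. Since $\sum_sw_s(\pi-d_s)=\pi$, every function $g$ satisfies
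\begin{equation}\label{eq:ring}
\langle\iota\,g(v)\rangle=\delta\,\pi(g).
\end{equation}

For $g\ge0$ define $\En(g)=\langle g(u)^2-(1-\chi)g(u)g(v)\rangle$. Equality of the marginals gives
\[
2\En(g)=\big\langle(1-\chi)(g(u)-g(v))^2+\chi(g(u)^2+g(v)^2)\big\rangle .
\]
Hence $\D_H(g)\le2\En(g)$. Next, a fraction $1/4$ of epochs are in layer $0$ and use a geometric walk. That walk starts from $\pi$ and visits $j$ with probability at least $p_j/e$. Therefore
\[
2\En(g)\ge\langle\chi g(v)^2\rangle\ge\frac{p_j}{4e}(Gg^2)(j)\ge\frac{\lambda_j}{8e}(Gg)(j)^2 .
\]
Lemma~\ref{lem:poincare} now yields
\begin{equation}\label{eq:killed}
\|g\|^2\le\Theta\,\En(g)\quad(g\ge0),\qquad\Theta=CRL/\lambda_j .
\end{equation}

Let $F(u)$ be the mean number of rings before the next capture epoch, starting from a release at $u$. It is finite, and $F(u)=\E_u[(1-\chi)(\iota+F(v))]$. For $y\ge0$ put $g=(F-y)^+$ and $Z=\{F>y-1\}$. Jensen's inequality gives
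\[
g(u)\le\E_u\big[(1-\chi)g(v)+\iota\,\mathbf 1_Z(v)\big].
\]
Multiply by $M_ug(u)$ and sum over $u$. Using $g(u)\le g(v)+|g(u)-g(v)|$, Eq.~\eqref{eq:ring}, and Cauchy--Schwarz, we obtain
\begin{align*}
\En(g)&\le\langle\iota\,\mathbf 1_Z(v)g(u)\rangle\\
&\le\delta\sqrt{\pi(Z)}\,\|g\|+\sqrt{2\delta\pi(Z)\En(g)} .
\end{align*}
The last term is at most $\En(g)/2+\delta\pi(Z)$. With $b=2\delta\Theta$, Eq.~\eqref{eq:killed} thus gives
\[
\|g\|^2\le b\big(\sqrt{\pi(Z)}\,\|g\|+\pi(Z)\big),
\]
so $\|g\|\le(b+1)\sqrt{\pi(Z)}$. By Chebyshev's inequality,
\[
\pi(F>y+2b+2)\le\tfrac14\,\pi(F>y-1).
\]
Iterate until the right side is below $\pmin$. This shows that $\max F\le C(b+1)\log(1/\pmin)$.

From any virtual state, finish the current epoch. Then wait for a ring, for a capture after that ring, and for the first ring during or after that capture. The mean number of rings used is at most $2+\max F$. By Wald's identity, the mean number of further epochs is at most $(2+\max F)/\delta$. Lemma~\ref{lem:stealth} gives
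\[
m_x^{S_j}\le7k+Ck(\delta^{-1}+\Theta)\log(1/\pmin).
\]
Finally, $\delta^{-1}\le CR^2/\lambda_j$ by Eq.~\eqref{eq:lambda}, and $RL\log(1/\pmin)\le C\beta$.
\end{proof}

\begin{proof}[Proof of Upper Bound in Theorem~\ref{thm:main}]
Stealth and the Markov property at time $k$ give
\[
h_j\le\E[\min\{T_j,k\}]+\Pr(T_j>k)\,C\beta k/\lambda_j .
\]
By Eq.~\eqref{eq:lambda},
\[
\frac1{\lambda_j}\le3+\frac{b_k}k+2\Big(\frac1{\kappa_k(r,j)}-1\Big).
\]
Use $k\Pr(T_j>k)\le\E[\min\{T_j,k\}]$ for the first term and $\Pr(T_j>k)\le1$ for the others. With Eq.~\eqref{eq:root} this yields
\[
\sum_j\pi_j\,k\Pr(T_j>k)/\lambda_j\le3a_k+3b_k .
\]
Hence $\liftK\le C\beta\,\Ck_k$. The number of virtual states is given by Lemma~\ref{lem:stealth}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sg}]
Choose $A$ with $c_k(A)=\kappa$ and $\pi(A)\ge1/2$, and take $j\notin A$. If $\mathcal J^{\textup{lift}}\ge1/2$, the patroller starts in $A$ and reaches $j$ by time $\tau$ with probability at least $1/4$. Eq.~\eqref{eq:union} gives $\lceil\tau/k\rceil\kappa\ge1/4$, which is the first claim. The second follows from $1/\lambda_j\le3/\kappa$, Proposition~\ref{prop:capture}, and Markov's inequality.
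\end{proof}

\section{The Square-Root Laws}\label{sec:laws}
\subsection{Cost to the Patroller}
We show that a set which is rarely crossed in $k$ steps can be enlarged to one whose one-step crossing probability is smaller by a factor of order $\sqrt k$.

\begin{proof}[Proof of Theorem~\ref{thm:laws}(i)]
Take any lifting of $P$, with mean capture times $h_j$. Fix $i\ne j$ and a set $A$ separating them with $p:=c_k(A)=\kappa_k(i,j)$. By symmetry we may assume that $\pi(A)\le1/2$ and $i\in A$. Suppose first that $p\le1/16$.

Let $f(x)$ be the probability that a geometric walk from $x$ visits $A$. Then $f=1$ on $A$, and $Pf-f=f/k$ on $A^c$. Splitting the walk into windows gives $\pi(f\mathbf 1_{A^c})\le\E\lceil\zeta/k\rceil\,p\le2p$. Consequently,
\[
\D_Q(f)=2\pi\big((1-f)(Pf-f)\big)\le4p/k,
\]
and the set $A'=\{f>1/2\}\setminus A$ has $\pi(A')\le4p$.

A transition that crosses $\{f>y\}$ for some $y\in[1/2,1)$ either crosses $A$ or has an endpoint in $A'$. Such transitions have total probability at most $9p$. By Cauchy--Schwarz,
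\[
\int_{1/2}^1c_1(\{f>y\})\,dy\le\sqrt{9p\,\D_Q(f)}\le6p/\sqrt k .
\]
So some level set $U\supseteq A$ has $c_1(U)\le12p/\sqrt k$ and $\pi(U)\le3/4$. Apply Eq.~\eqref{eq:union} and Lemma~\ref{lem:triangle} with window length one and $b=1/4$. They give $1/c_1(U)\le32h_i+4\le36h_i$. Including the case $p>1/16$, we have shown that
\[
k/\kappa_k(i,j)\le16k+432\sqrt k\,(h_i+h_j).
\]
Average over $i,j$, use $a_k\le k$, and take the infimum over liftings. This gives $\Ck_k\le17k+864\sqrt k\,\K_1^*$. If $k\le(\K_1^*)^2$, the claim follows from Theorem~\ref{thm:main}.

For larger $k$ we use $P$ itself. Let $g(x)$ be the probability of reaching $i$ before $j$ from $x$, with $g(i)=1$ and $g(j)=0$. The commute time between $i$ and $j$ is $[\pi_i\Pr(T_j<T_i\mid X_0=i)]^{-1}=2/\D_Q(g)$, see~\cite[Ch.~2]{AF}. There are fewer than $n$ gaps between consecutive values of $g$, and they sum to one. Each is crossed by a transition with probability at least $\kappa_1(i,j)$. Thus $\D_Q(g)\ge\kappa_1(i,j)/n$, and averaging gives $\K(P)\le1+n\Ck_1$.

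Every lifting has $\Prl(T_j\le t)\le t\pi_j$, so $h_j\ge1/(2\pi_j)$ and $n\le2\K_1^*$. Also $\Ck_1\le5\K_1^*$. Hence, for $k>(\K_1^*)^2$,
\[
\K_k^*\le\K(P)\le11(\K_1^*)^2\le11\sqrt k\,\K_1^* .\qedhere
\]
\end{proof}

\subsection{Limit on Deception}
For reversible $P$, the eigentime identity~\cite[Ch.~3]{AF} reads $\K(P)=1+\sum_{i\ge2}1/\gamma_i$. We treat fast and slow modes separately.

\begin{proof}[Proof of Theorem~\ref{thm:laws}(ii)]
Fix a $k$-stealthy lifting.

\emph{Fast modes.} Let $\alpha_j$ be the probability that a stationary geometric walk visits $j$, and recall that $p_j$ is the same probability for a window. Then $\pi_j=\alpha_jG_{jj}$ and $\alpha_j\ge p_j/e$. Since $1-\theta^t\le\min\{t,k\}/k$, we have
\[
k(1-\alpha_j)\le\E[\min\{T_j,k\}]\le h_j .
\]
Moreover, $\Prl(T_j\le lk)\le lp_j$, so Lemma~\ref{lem:triangle} gives $k(1/p_j-1)\le2h_j$. Together these imply
\[
\frac{k(1-\alpha_j)}{\alpha_j}\le ek(1-\alpha_j)+ek\Big(\frac1{p_j}-1\Big)\le3eh_j .
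\]
The eigenvalues of $G$ are $1/(1+k\gamma_i)$. Averaging over $j$ therefore gives
\begin{equation}\label{eq:fast}
\sum_{i\ge2}\frac k{1+k\gamma_i}=k(\operatorname{tr}G-1)\le3e\,\liftK .
\end{equation}

\emph{Slow modes.} Let $I_t=\{i\ge2:\gamma_i\le1/t\}$ and $C_0=5760^2$. We claim that
\begin{equation}\label{eq:slow}
|I_t|\sqrt{kt}\le C\liftK\qquad(t\ge C_0k).
\end{equation}
Assume that $I_t\ne\emptyset$. Let $\xi_i$ be eigenfunctions orthonormal with respect to $\pi$, and put $z_j=\sum_{i\in I_t}\xi_i(j)^2$. Fix $j$ with $z_j\ge1/2$ and let $f=z_j^{-1}\sum_{i\in I_t}\xi_i(j)\xi_i$. Then
\begin{gather*}
f(j)=1,\qquad\pi(f)=0,\qquad\|f\|^2=1/z_j,\\
\D_Q(f)\le2\|f\|^2/t,\qquad\|(I-P)f\|\le\|f\|/t .
\end{gather*}
Let $W=\max_{l\le k}|f(X_l)-f(X_0)|$. Split the increments into martingale and drift parts. Doob's inequality gives
\[
\E[W^2]^{1/2}\le\big(2\sqrt{2k/t}+k/t\big)\|f\|\le4\sqrt{k/t}\,\|f\| .
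\]
The levels of $f$ crossed by a window form an interval of length at most $2W$. It meets $[1/2,1)$ only if $2(|f(X_0)|+W)\ge1$. Hence
\begin{align*}
\int_{1/2}^1c_k(\{f>y\})\,dy&\le4\,\E\big[W(|f(X_0)|+W)\big]\\
&\le80\sqrt{k/t}\,/z_j .
\end{align*}
So some $A=\{f>y\}$ with $y\in[1/2,1)$ has
\[
c_k(A)\le p:=160\sqrt{k/t}\,/z_j\le1/18 .
\]
This set contains $j$. Since $\|f\|^2\le2$, Cantelli's inequality gives $\pi(A^c)\ge1/9$. Eq.~\eqref{eq:union} and Lemma~\ref{lem:triangle} with $b=1/9$ yield $h_j\ge k/(324p)\ge c\sqrt{kt}\,z_j$. Finally,
\[
\sum_{j:\,z_j\ge1/2}\pi_jz_j\ge|I_t|-\tfrac12\ge\tfrac12|I_t|,
\]
which proves Eq.~\eqref{eq:slow}.

\emph{Summation.} If $\gamma_i>1/(C_0k)$, then $1/\gamma_i\le(C_0+1)k/(1+k\gamma_i)$. By Eq.~\eqref{eq:fast}, these modes contribute at most $C\liftK$ to $\K(P)$. The remaining modes contribute at most $\sum_t2t|I_t|$, where $t$ ranges over the numbers $2^lC_0k\le\trel$, $l\ge0$. By Eq.~\eqref{eq:slow}, this sum is at most $C\sqrt{\trel/k}\,\liftK$. Since $\liftK\ge1$, the theorem follows.
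\end{proof}

\section{Conclusion}
In this paper we determined, up to logarithmic factors, how fast a lifted patrol can be while reproducing all $k$-step frequencies of a given MC. Deception by lifting survives against higher-order adversaries at a cost of about $\sqrt k$. For reversible chains it is limited to a constant factor once $k$ reaches the relaxation time. We do not know whether the factor $\beta$ in Theorem~\ref{thm:main} can be replaced by a constant, as it can on the corridor. Other open directions are nonuniform travel times, the return-time entropy, and the least number of virtual states needed for $k$-stealth.

\appendix
\subsection{Proof of Lemma~\ref{lem:halve}}\label{app:halve}
We use the fractional form of the Lov\'asz--Cherkassky theorem~\cite{Lovasz,Cherkassky}. Consider an undirected graph with nonnegative capacities and at least two terminals. There is a weighted family of paths that respects the capacities, in which each path joins two distinct terminals and has no terminal in its interior, with the following property. For every terminal, the weight of the paths ending there equals the minimum capacity of a cut separating it from all other terminals.

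\begin{proof}
\emph{An auxiliary graph.} Take the nodes $\V$ and add a terminal $j^*$ for each $j\in\T$. Join distinct nodes $u,v$ with capacity $q_{uv}$. For a stationary geometric walk, list its visits to $\T$ in order as $j_1,\dots,j_N$, with repetitions, and form the sequence
\begin{equation}\label{eq:seq}
j_1^*,\dots,j_N^*,X_\zeta .
\end{equation}
The capacity of an edge incident to a terminal is the mean number of times its ends are adjacent in this sequence. Loops are discarded.

Given $g$, extend it to the terminals by $g(j^*)=f(j)$, where $f=Gg$. Consider the process that equals $f(X_t)$ for $t\le\zeta$ and $g(X_\zeta)$ afterwards. It is the bounded martingale of conditional expectations of $g(X_\zeta)$. Its increments between successive visits to $\T$, followed by the final increment, are orthogonal. Therefore, summing over edges incident to a terminal,
\begin{equation}\label{eq:terminal}
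\begin{aligned}
\sum_{\{x,y\}}&\operatorname{cap}(x,y)(g(x)-g(y))^2\\
&\le\E\big[(g(X_\zeta)-f(X_0))^2\big]\le\G(g).
\end{aligned}
\end{equation}

\emph{Cuts.} We claim that every cut $A\cup\{j^*\}$ with $A\subseteq\V$ has capacity at least $\lambda/(2e)$. Let $A'=\{x:G(x,A)>1/2\}$. The geometric walk visits any given $i\in\T$ with probability at least $c_k(\{i\})/e\ge\lambda/e$.

If $j\notin A'$, then with probability at least $\lambda/(2e)$ the walk visits $j$ and ends outside $A$. If some $i\in\T\setminus\{j\}$ lies in $A'$, then with at least this probability it visits $i$ and ends in $A$. In both cases the sequence~\eqref{eq:seq} crosses the cut, and the claim follows.

Otherwise $A'$ separates two nodes of $\T$, so the walk crosses $A'$ with probability at least $\lambda/e$. Such a walk either starts outside $A$ and visits $A'$, or starts in $A$ and visits $\V\setminus A'$. Given either event, its endpoints lie on opposite sides of $A$ with probability at least $1/2$. Thus $\sum_{u\in A,v\notin A}q_{uv}\ge\lambda/(2e)$, which proves the claim.

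\emph{The flow.} Take the paths given by the Lov\'asz--Cherkassky theorem. Color the terminals with two colors so as to maximize the weight of paths with differently colored ends. Recoloring one terminal cannot increase this weight. Hence each terminal is an end of such paths of total weight at least $\lambda/(4e)$. Let $S$ be the larger color class of $\T\setminus\{r\}$. Keep the paths from $S$ to terminals of the other color, and orient them away from $S$.

For the kept paths that have interior nodes, let $\sigma$ and $\sigma'$ be the weighted counts of their first and last interior nodes. Let $\varphi_{uv}$ be their net flow from node $u$ to node $v$. Then $|\varphi_{uv}|\le q_{uv}$ and $\varphi\mathbf 1=\sigma-\sigma'$. By Lemma~\ref{lem:steer}, $d=(\sigma-\sigma')/4$ is admissible.

The function $\psi=\phi\circ g$ vanishes at the final terminal of every kept path. Applying Eq.~\eqref{eq:terminal} to the last edges gives $\sigma'(\psi^2)\le\G(g)$. Since $d^-\le\sigma'$, this proves Eq.~\eqref{eq:sink}.

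For a kept path from $j^*$ with second vertex $x$, we have $\psi(j^*)^2\le2(g(j^*)-g(x))^2+2\psi(x)^2$. If $x$ is a terminal, then $\psi(x)=0$. Summing over these paths gives
\[
\frac\lambda{4e}\,\phi(f(j))^2\le2\G(g)+2\sigma(\psi^2).
\]
Since $\sigma\le4d^++\sigma'$, this proves Eq.~\eqref{eq:source}.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:poincare}}\label{app:poincare}
\begin{proof}
Put $f=Gg$, $a=f(r)$, and $U=\|g-a\|^2$. For a set $\T$ let $\Delta(\T)=\max_{i\in\T}|f(i)-a|$. Consider the round at scale $\lambda$ that produces $d_s$ and replaces $\T$ by $\T'$. Apply Lemma~\ref{lem:halve} with $\phi(x)=(|x-a|-\Delta(\T'))^+$, and note that $\pi(\psi^2)\le U$.

The marginals of $H_s$ are $\inn_s$ and $\out_s$, and $\phi$ is $1$-Lipschitz. Hence
\[
\inn_s(\psi^2)\le2\D_{H_s}(g)+2\,\out_s(\psi^2).
\]
By Eq.~\eqref{eq:inout}, $\inn_s\ge w_sd_s^+/2$ and $\out_s\le w_s(2\delta\pi+d_s^-)$. Together with Eq.~\eqref{eq:sink}, this gives
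\[
d_s^+(\psi^2)\le16L\D_{H_s}(g)+8\delta U+4\G(g).
\]
Eq.~\eqref{eq:source} then shows that
\[
\lambda\big(\Delta(\T)-\Delta(\T')\big)^2\le C\big[\G(g)+L\D_{H_s}(g)+\delta U\big].
\]
Sum the decrements of $\Delta$ over the at most $R$ rounds at scale $\lambda_j$, which end with $\Delta(\{r\})=0$. Cauchy--Schwarz, Eq.~\eqref{eq:base}, and $R\le L$ give
\begin{equation}\label{eq:point}
(f(j)-a)^2\le\frac{C_1}{\lambda_j}\big[RL\D_H(g)+R^2\delta U\big],
\end{equation}
where $C_1\ge1$ is universal and does not depend on $\delta$.

By Jensen's inequality, $\|g-f\|^2\le\G(g)$. Averaging Eq.~\eqref{eq:point} over $j$ and using Eq.~\eqref{eq:lambda}, we obtain
\[
U\le16\D_H(g)+6C_1\Gamma\big[RL\D_H(g)+R^2\delta U\big].
\]
Take $c_0=1/(12C_1)$. The term containing $U$ on the right is then $U/2$, so $U\le C\Gamma RL\D_H(g)$. Substituting this into Eq.~\eqref{eq:point} gives $(f(j)-a)^2\le CRL\D_H(g)/\lambda_j$. The lemma follows from $\Gamma\le1/\lambda_j$ and
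\[
\|g\|^2\le2U+4(f(j)-a)^2+4f(j)^2 .\qedhere
\]
\end{proof}

\subsection{Proof of Proposition~\ref{prop:corridor}}\label{app:corridor}
\begin{proof}
For the path, $\K(P)=(2n^2-4n+9)/6$, see~\cite{JDMB}, and $\trel\le\K(P)$. The lower bound thus follows from Theorem~\ref{thm:laws}(ii). For $k>n^2$, the chain $P$ gives the upper bound. Assume now that $k\le n^2$.

View the path as the cycle $\mathbb Z_{2n-2}$ with $x$ and $-x$ identified. On the cycle, repeat independent epochs of the following form. First take $k$ independent uniform steps $\pm1$. Then take $k+1$ steps whose joint law is the uniform law reweighted by $1+\operatorname{sgn}(\Sigma)$, where $\Sigma$ is their sum. The position, the step counter, and the partial sum of the second part form a finite MC. An epoch has displacement $+1$ with positive probability. So the MC on the reachable states is irreducible, and the invariant position at epoch starts is uniform.

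The reflection $x\mapsto-x$ preserves the uniform start and the trajectory on the path. It changes the weight to $1-\operatorname{sgn}(\Sigma)$, and the two weights average to one. Hence an epoch together with the next $k$ steps projects to a stationary trajectory of $P$. As in Lemma~\ref{lem:stealth}, we have a $k$-stealthy lifting.

The displacement of an epoch has variance at most $2k+1$. Its mean equals the mean of $|\Sigma|$ under the uniform law, which is at least $c\sqrt k$. By Chebyshev's inequality, the displacement over $\lceil C(1+n/\sqrt k)\rceil$ epochs exceeds $2n$ with probability at least $1/2$. In that event every node is visited. Repeating this trial gives $\liftK\le C(k+n\sqrt k)\le Cn\sqrt k$.
\end{proof}

\end{document}
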